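# Online Learning by Ellipsoid Method with Outlier Damping

Claude

*Autonomous unpublished manuscript*

## Abstract

In this work, we strengthen the mistake bound of Yang, Jin and Ye (2009) for online classification of inseparable data with margin $\gamma$. Their bound charges up to order $1/\gamma$ mistakes for one outlier, and later polynomial-time learners save at most a logarithmic factor. We reduce the charge to
$$\gamma^{-1}\exp\big(-\Omega(\log^{1/4}(1/\gamma))\big)$$
on arbitrary, even adaptive, sequences. The additive term remains $(1+o(1))/\gamma^2$, and the hinge-loss bound continues to hold. The key idea is to use ellipsoids to group the outliers around a few past examples, and to compete with a classifier whose output is damped on these groups. The algorithm is randomized and takes $O(d^2+d/\gamma^2)$ operations per trial.

## 1. Introduction

An online learner predicts the label of each example before seeing it, and is judged by its number of mistakes $M$. For unit-bounded examples that are separable with margin $\gamma$, the Perceptron (Rosenblatt, 1958) makes at most $1/\gamma^2$ mistakes (Novikoff, 1962). Second-order learners also maintain a positive definite matrix (Cesa-Bianchi et al., 2005). Yang et al. (2009) derived such a learner, IELLIP, from the ellipsoid method. Their main result (Theorem 4) reads
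$$M\le \frac1{\gamma^2}+\frac2\gamma\,\frac{1-b}{1-b-c}\sum_t l_t(u),\qquad l_t(u)=\max(0,\gamma-y_tu^\top x_t), \tag{1}$$
where $u$ is a unit vector and $b,c\ge0$ are parameters with $b+c<1$. Faster cutting-plane methods (Jiang et al., 2020; arXiv:2612.37288) have since improved the separable case in low dimension. Our subject is the second term of (1).

Under the hinge loss, one badly mislabeled example can cost order $1/\gamma$ mistakes. Earlier work has examined this cost from two sides. (I) *Algorithms.* Long and Servedio (2011) and Birnbaum and Shalev-Shwartz (2012) saved a factor $\sqrt{\log(1/\gamma)}$ in polynomial time, and the latter result also holds online. (Daniely (2015) quotes the saving as $\log(1/\gamma)$.) Larger savings have required time exponential in the saving (Birnbaum & Shalev-Shwartz, 2012; Diakonikolas et al., 2019). (II) *Barriers.* Daniely et al. (2014) proved that an efficient learner minimizing a convex loss with a kernel fixed in advance saves at most a polylogarithmic factor, even on i.i.d. data.

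We pass this barrier by building the features from the examples as they arrive. Let $V(u)$ be the number of examples with $y_tu^\top x_t<\gamma$. Our main result (Theorem 2) implies
$$\mathbb E M\le\frac{1+o(1)}{\gamma^2}+\frac2\gamma\min\Big\{\sum_t l_t(u),\ \tau V(u)\Big\},\qquad \tau=e^{-\Omega(\log^{1/4}(1/\gamma))}. \tag{2}$$
The first branch recovers (1), in expectation and up to the factor $1+o(1)$. The second branch saves more than any power of $\log(1/\gamma)$.

Several ingredients are borrowed. Flattening a linear score by a polynomial underlies the learners of Shalev-Shwartz et al. (2011) and Birnbaum and Shalev-Shwartz (2012). Second moments were used to locate outliers by Klivans et al. (2009) and Diakonikolas et al. (2019). Sampled examples serve as features in Balcan and Blum (2006), and frequent coordinates are separated from rare ones in Diakonikolas et al. (2025). The main new ingredient is the damping polynomial of Section 2.3.

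## 2. Online Learning by Damped Ellipsoid Methods

We first fix the setting. We then describe the ellipsoids, the damping polynomial, and the resulting learner.

### 2.1. Introduction to the Inseparable Case

Examples satisfy $x_t\in\mathbb R^d$, $|x_t|\le1$ and $y_t\in\{-1,+1\}$, where $|\cdot|$ is the Euclidean norm. The comparator $u$ is any fixed vector with $|u|\le1$. Set
$$\kappa=\big\lfloor(\log_2(1/\gamma))^{1/4}/2000\big\rfloor,\qquad k=2^\kappa,\qquad \tau=1/k .$$
We assume throughout that $\gamma$ is small enough that $\kappa\ge10$. We will use the loss $\psi(l_t(u))$, where
$$\psi(l)=\begin{cases}l& l\le\sqrt\gamma,\\ \tau& l>\sqrt\gamma.\end{cases}$$
The remaining parameters are
$$n=\lceil16/\gamma^2\rceil,\quad \nu=\gamma n,\quad h=k^{13},\quad J=14\kappa,\quad S=J+6,$$
$$m=512S,\quad k'=32^m,\quad D=(k')^{4S},\quad Q=D^{2mS}.$$
Since $\log_2Q=40\cdot512^2S^4$ and $S\le15\kappa$, we have
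$$2^{10}\le k,\qquad k^{1000}\le k',\qquad (k')^{500}\le D,\qquad Q^{10}\le1/\gamma\le\nu. \tag{3}$$
In particular $\sqrt\gamma\le\tau$, so $\sum_t\psi(l_t(u))\le\tau V(u)$.

The learner changes its state only after a mistake, and restarts after every $n$ mistakes. We call the period between restarts an *epoch*. Within an epoch we number the mistakes $i=1,\dots,N$, where $N\le n$, and write $\alpha_i=y_iu^\top x_i$ and $l_i=l_i(u)$. The case that needs work is
$$\sum_i\psi(l_i)\le\nu\qquad\text{and}\qquad\sum_i\alpha_i\le\nu. \tag{4}$$
Because $\max(0,-\alpha_i)\le k\psi(l_i)$, condition (4) implies
$$\sum_i\alpha_i^2\le\sum_i|\alpha_i|\le3k\nu,\qquad \#\{i:l_i>\sqrt\gamma\}\le k\nu. \tag{5}$$

### 2.2. Ellipsoids and Landmarks

For each *resolution* $q\in\{k,k'\}$ we maintain the matrix $P$ of an ellipsoid, initially $I$, and a set of *landmarks*, initially empty. A landmark is the index $b$ of an earlier mistake, stored together with a vector $r_b$.

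Given an instance $x$, we compute $r=Px$. The *list* of $x$ consists of the landmarks $b$ with $|r_b^\top r|\ge1/(8q^2)$. If $x$ is misclassified, we update
$$P\leftarrow P-\frac{rr^\top}{q^4\nu+x^\top r}, \tag{6}$$
and with probability $q^3/\nu$ this mistake becomes a landmark with vector $r$. These coin flips are the only randomness in the algorithm.

The following notions are used only in the analysis. Going through the mistakes in order, call mistake $i$ *exposed* at resolution $q$ if $|u^\top r_i|\ge1/(2q)$ and its list contains no exposed landmark. Let $X_q$ be the number of exposed mistakes, and let $C_q$ be the set of those that become landmarks.

**Lemma 1.** *The following hold for each resolution $q$, with expectations conditioned on the history before the epoch.*

1. *Each landmark is on the lists of at most $q^9\nu$ mistakes.*
2. *The expected number of mistakes whose list has more than $q^{13}$ entries is at most $n/q$.*
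3. *$|C_q|\le8q^2$ and $\mathbb EX_q\le8\nu/q$.*
4. *Under (4), every mistake with $|\alpha_i|\ge3/(4q)$ is exposed or has a member of $C_q$ on its list.*

The proof is in Appendix A. The lemma says that the large outliers gather around a few landmarks, each of which occurs rarely.

### 2.3. The Damping Polynomial

Let $B$ and $A$ be the lists of the current instance at resolutions $k$ and $k'$, respectively. Call the trial *ordinary* if $|B|\le h$ and $|A|\le(k')^{13}$. This subsection concerns ordinary trials only.

Give the pair $(b,j)$, for $b\in B$ and $0\le j\le J$, the weight $\varphi_j=k2^{-j}$. Note that $h\varphi_J=1$. We would like to multiply $u^\top x$ by $(1+G)^{-2}$, where $G$ is the total weight of the pairs $(b,j)$ such that $b$ occurs in at least $\nu D^{-j-1}$ outliers. Since $G$ has a wide range, a fixed polynomial in $G$ would need too high a degree. We therefore expand $1/(1+G)$ around an estimate of $G$ computed from counters. Each pair that the estimate misses leads to a much smaller group of examples, where we estimate again.

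*Live triples.* Let $c(a,b)$ count the earlier ordinary mistakes of the epoch that had $a\in A$ and $b\in B$. A triple $(a,b,j)$ with $0\le j\le J$ is *live* in the current trial if
$$b\in B\qquad\text{and}\qquad c(a,b)\ge\nu D^{-j-2}.$$
The landmark $a$ need not be on the current list $A$.

*Regions.* A *region* $R$ is a finite sequence of triples $(a,j,g)$, where $a$ is a landmark of resolution $k'$, $0\le j\le J$ and $1\le g\le J+1$. Its *rank* $s(R)$ is $J+5$ minus the sum of its entries $g$. It is *terminal* if $s(R)<0$. The empty sequence is the *root*.

Let $c_R(b)$ count the earlier ordinary mistakes of the epoch that lay in $R$, in the sense defined below, and had $b\in B$. For a nonterminal region other than the root, put
$$p_R(b)=\min\{j\in\{0,\dots,J\}:\ c_R(b)\ge\nu D^{s(R)-j-4}\},$$
with $p_R(b)=J+1$ if there is no such $j$. For the root, put $p_R(b)=J+1$ for all $b$. For a live triple, define
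$$R^{a,b,j}=\begin{cases}R& j\ge p_R(b),\\ R\text{ extended by }(a,\,j,\,p_R(b)-j)& j<p_R(b).\end{cases}$$
The regions in which a trial *lies* are generated by two rules. Every ordinary trial lies in the root. If it lies in a nonterminal $R$, it also lies in $R^{a,b,j}$ for each live triple.

*The polynomial.* Introduce one formal variable $\xi_{a,b,j}$ per triple. The estimate supplied by a nonterminal region $R$ is
$$E_R=\sum_{b\in B}\ \sum_{j=p_R(b)}^{J}\varphi_j .$$
For the regions in which the trial lies, define polynomials $W_R^{(e)}(\xi)$ as follows. They are zero if $e=0$ or if $R$ is terminal. Otherwise,
$$(1+E_R)\,W_R^{(e+1)}=1+E_RW_R^{(e)}-\sum_{(a,b,j)\text{ live}}\varphi_j\,\xi_{a,b,j}\,W^{(e)}_{R^{a,b,j}}. \tag{7}$$
This is the classical Richardson iteration for $(1+G)W=1$, with a preconditioner that changes from term to term. The *damping polynomial* of the trial is $W=W^{(m)}_{\rm root}$.

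**Lemma 2.**

1. *At most $\nu D^{s(R)}$ mistakes of an epoch lie in any region $R$ other than the root.*
2. *A trial has at most $D^{J+3}$ live triples and lies in at most $Q$ regions.*
3. *$W^2$ has constant term $1$, degree at most $2m$, and at most $Q$ monomials. The absolute values of its coefficients sum to at most $Q$.*

The next theorem shows that one assignment of the variables damps the outliers of a whole epoch. We write $W_i$ for the damping polynomial of an ordinary mistake $i$.

**Theorem 1.** *Under (4), there is a $0/1$ vector $\xi^*$ with at most $D^{J+3}$ ones such that the numbers $\omega_i=W_i(\xi^*)^2$ have the following properties.*

1. *$\omega_i\le16^m$ for every ordinary mistake.*
2. *$\omega_i=1$ for all but at most $D^{J+2}\nu$ ordinary mistakes.*
3. *With at most $X_{k'}+\nu/k'$ exceptions, every ordinary mistake with $\alpha_i\le-1/k'$ satisfies both of the following: $\omega_i\le(1+\tau)^2$; and $\omega_i\le4\tau^2$ if $\alpha_i\le-3\tau/4$ and $i$ is not exposed at resolution $k$.*

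Lemma 2 and Theorem 1 are proved in Appendix B.

### 2.4. The Damped Ellipsoid Method for Online Learning (DELLIP)

The learner knows neither $u$ nor $\xi^*$, so it keeps one weight vector per monomial. For an ordinary trial, write
$$W(\xi)^2=1+Q\sum_\beta f_\beta\,\xi^\beta ,$$
where $\beta$ ranges over nonconstant monomials. Lemma 2 gives $|f_\beta|\le1$. Each $\beta$ has a vector $v_\beta\in\mathbb R^d$ and a counter $n_\beta$. Two further vectors, $v_0$ and $v_*$, serve the constant term and the non-ordinary trials. All of these start at zero, and only those that have been updated are stored.

Let $\lambda=(k^9\nu)^{-1/2}$ and $\Phi(v)=\cosh(\lambda|v|)$. In an ordinary trial we use the weight vector
$$w=2v_0+n^{-6m}\sum_\beta f_\beta\,(1+\lambda^2)^{-n_\beta-1}\,\nabla\Phi(v_\beta). \tag{8}$$
This follows the quasi-additive scheme of Grove et al. (2001), with the hyperbolic cosine potential of Pinelis (1994).

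**Algorithm 1** The damped ellipsoid method (DELLIP)

```
INPUT: the margin γ
INITIALIZE: both matrices to I, no landmarks, all counters and vectors zero
for t = 1, 2, ..., T do
    receive x_t and compute its lists B and A
    if the trial is ordinary then compute W by (7) and w by (8)
    else set w = 2 v_*
    predict sign(wᵀx_t) and receive y_t
    if the prediction is wrong then
        if the trial is ordinary then
            v_0 ← v_0 + y_t x_t
            for each β with f_β ≠ 0: v_β ← v_β + f_β y_t x_t, n_β ← n_β + 1
            increment c(a,b) for all a ∈ A and b ∈ B
            increment c_R(b) for all b ∈ B and all R in which the trial lies
        else
            v_* ← v_* + y_t x_t
        at both resolutions, apply (6) and flip the landmark coin
        if this is the n-th mistake of the epoch, re-initialize
end for
```

**Lemma 3.** *After $N\le n$ mistakes of an epoch,*
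$$|v_0|^2+|v_*|^2\le N+1,\qquad |v_\beta|\le8m\sqrt{k^9\nu}\,\ln n\quad\text{for all }\beta .$$

We can now state the mistake bound.

**Theorem 2.** *Let $(x_t,y_t)$, $t=1,\dots,T$, be examples with $|x_t|\le1$, and assume $\kappa\ge10$. Each example, and the decision to stop, may depend on everything that happened in earlier trials. For every fixed $u$ with $|u|\le1$, the number of mistakes of Algorithm 1 satisfies*
$$\mathbb EM\le\frac{1+720\tau}{\gamma^2}+\frac2\gamma\min\Big\{\mathbb E\sum_tl_t(u),\ \ \mathbb E\sum_t\psi(l_t(u))\Big\}. \tag{9}$$
*Each trial takes $O(d^2+d/\gamma^2)$ operations, counting real arithmetic and elementary functions at unit cost.*

Lemma 3 and Theorem 2 are proved in Appendix C. Bound (2) follows from $\sum_t\psi(l_t(u))\le\tau V(u)$.

### 2.5. Extension to Multiple-Label Online Learning

Suppose there are $K$ classes, with comparator vectors satisfying $\sum_z|u_z|^2\le1$. The learner outputs a ranking of the classes, and errs if an irrelevant class precedes a relevant one. Let $V$ count the examples on which some relevant class $z$ and some irrelevant class $z'$ have $(u_z-u_{z'})^\top x<\gamma$.

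We use the standard all-pairs reduction, running one copy of DELLIP with margin $\gamma/\sqrt2$ for each pair of classes. Their predictions form a tournament, and we output a Hamiltonian path of it, found by insertion. If this ranking is wrong, some irrelevant class immediately precedes a relevant one. The copy for that pair has erred, and we pass the example to it alone. Applying Theorem 2 to each copy with comparator $(u_z-u_{z'})/\sqrt2$ and summing gives
$$\mathbb EM\le 2K^2/\gamma^2+3\tau'\,\mathbb EV/\gamma,$$
where $\tau'$ is the value of $\tau$ for margin $\gamma/\sqrt2$.

## 3. Evaluation

Our evaluation compares guarantees. The constants are very large, so the result is asymptotic and we report no experiments. Unlike IELLIP, the method is randomized and improper: the vector $w$ depends on the current instance.

### 3.1. Baseline Methods

*Table 1.* Guarantees of polynomial-time online learners, up to constant factors.

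| Method | Additive term | Charge per margin violation |
|---|---|---|
| Perceptron; IELLIP, by (1) | $\gamma^{-2}$ | $\gamma^{-1}$ |
| Birnbaum & Shalev-Shwartz (2012) | $\mathrm{poly}(1/\gamma)$ | $\gamma^{-1}/\sqrt{\log(1/\gamma)}$ |
| DELLIP | $\gamma^{-2}$ | $\gamma^{-1}\exp(-\Omega(\log^{1/4}(1/\gamma)))$ |

When $d\ge\gamma^{-2}$, the additive term in (9) is optimal within a factor $2+o(1)$. Indeed, $\lfloor\gamma^{-2}\rfloor$ orthonormal examples with random labels are separable with margin $\gamma$, and any learner errs on half of them in expectation.

### 3.2. Results for Batch Learning

Run DELLIP on $T$ examples and output the classifier it uses at a uniformly random trial. This is the usual online-to-batch conversion.

*Agnostic learning.* For i.i.d. examples, the expected error of the output is $\mathbb EM/T$. By (2) and (9), this is at most
$$\frac{2\tau}\gamma\Pr[yu^\top x<\gamma]+\frac2{\gamma^2T}.$$
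The ratio $2\tau/\gamma$ is below the lower bound of Daniely et al. (2014) for efficient kernel-based learners. That bound does not apply here because our features depend on the data.

*Malicious noise.* Suppose the clean distribution has margin $\gamma$, and each example is independently replaced by an adversarial one with probability $\eta\le1/2$. The expected error on clean data is at most $\mathbb EM/((1-\eta)T)\le4/(\gamma^2T)+4\tau\eta/\gamma$. Thus $T\ge8/(\epsilon\gamma^2)$ examples give expected error at most $\epsilon$ whenever
$$\eta\le\frac{\epsilon\gamma}{8\tau}=\epsilon\gamma\,e^{\Omega(\log^{1/4}(1/\gamma))}.$$
Long and Servedio (2011) tolerate a rate of order $\epsilon\gamma\sqrt{\log(1/\gamma)}$.

## 4. Conclusion

We have given a polynomial-time online learner that keeps the hinge-loss guarantee of the ellipsoid method and lowers the cost of an arbitrary outlier by a factor $\exp(\Omega(\log^{1/4}(1/\gamma)))$. We do not know whether a charge of $\gamma^{-1+\delta}$, for a constant $\delta>0$, is attainable in polynomial time, or whether the landmarks can be chosen deterministically.

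## Appendix A: Proof of Lemma 1

By the Sherman–Morrison formula, the matrix used at mistake $i$ satisfies
$$P_i^{-1}=I+\frac1{q^4\nu}\sum_{i'<i}x_{i'}x_{i'}^\top .$$
Hence $0\prec P_i\preceq I$ and $|r_i|\le1$.

*Part 1.* By (6), $r_ir_i^\top\preceq(q^4\nu+1)(P_i-P_{i+1})$. Summing over $i$ gives $\sum_i(r_b^\top r_i)^2\le q^4\nu+1$. So $b$ is on at most $64q^4(q^4\nu+1)\le q^9\nu$ lists.

*Part 2.* The expected number of landmarks is at most $nq^3/\nu$. By Part 1, the expected total length of the lists of all mistakes is at most $nq^{12}$. Dividing by $q^{13}$ gives the claim.

*Part 3.* Distinct $b,b'\in C_q$ satisfy $|r_b^\top r_{b'}|<1/(8q^2)$, because the later one was exposed. Put $z=\sum_{b\in C_q}\mathrm{sign}(u^\top r_b)\,r_b$. Then
$$\frac{|C_q|^2}{4q^2}\le(u^\top z)^2\le|z|^2\le|C_q|+\frac{|C_q|^2}{8q^2},$$
so $|C_q|\le8q^2$. Whether a mistake is exposed is determined before its coin is flipped. Therefore $\mathbb E|C_q|=(q^3/\nu)\,\mathbb EX_q$, which gives $\mathbb EX_q\le8\nu/q$.

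*Part 4.* For $\sigma\ge1$ we have $(1-1/\sigma)^2\le(\sigma-1)/4$. Applying this to the eigenvalues of $P_i^{-1}$ and using (5),
$$|u-P_iu|^2\le\tfrac14u^\top(P_i^{-1}-I)u\le\frac{3k}{4q^4}\le\frac1{16q^2}.$$
Thus $|u^\top r_i|\ge|\alpha_i|-1/(4q)\ge1/(2q)$. The claim now follows from the definition of an exposed mistake. □

## Appendix B: Proofs of Lemma 2 and Theorem 1

All mistakes in this appendix are ordinary. We use (3) for numerical comparisons. We also use the following observation: if $\theta\ge1$, a counter can be incremented at most $\lceil\theta\rceil\le2\theta$ times from a value below $\theta$. Every threshold to which we apply it is at least $\nu D^{-J-4}\ge1$.

**Proof of Lemma 2.** *Part 1.* Fix $a$ and $j$. Lemma 1 gives $\sum_bc(a,b)\le h(k')^9\nu$ at all times. So the number of $b$ for which $(a,b,j)$ is ever live is at most
$$h(k')^9D^{j+2}\le D^{j+3}/2 .$$
Let $R'$ be a nonterminal region $R$ extended by $(a,j,g)$. A mistake lying in $R'$ lies in $R$ and has one of these landmarks $b$ on its list, with $p_R(b)=j+g$.

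If $R$ is the root, then $g=J+1-j$ and $s(R')=j+4$. Each $b$ accounts for at most $k^9\nu$ mistakes, so the total is at most $\nu D^{j+4}$.

Otherwise, $p_R(b)=j+g$ forces $c_R(b)<\nu D^{s(R)-j-g-3}$, and the mistake increments this counter. Each $b$ then accounts for at most $2\nu D^{s(R)-j-g-3}$ mistakes. The total is at most $\nu D^{s(R)-g}=\nu D^{s(R')}$.

*Part 2.* For fixed $b$ we have $\sum_ac(a,b)\le(k')^{13}k^9\nu$. A trial therefore has at most $h(J+1)(k')^{13}k^9D^{J+2}\le D^{J+3}$ live triples. Each extension lowers the rank, so the regions in which a trial lies have length at most $S$. Their number is at most $(1+D^{J+3})^S\le Q$.

*Part 3.* Since $E_{\rm root}=0$, the constant term of $W$ is $1$. Each step of (7) raises the degree by at most one, and only variables of live triples occur. So $W^2$ has degree at most $2m$ and at most $(1+D^{J+3})^{2m}\le Q$ monomials.

Let $\sigma_e$ be the largest sum of absolute coefficients among the $W_R^{(e)}$. Then $\sigma_0=0$ and $\sigma_{e+1}\le1+(1+kD^{J+3})\sigma_e$. Hence $\sigma_m\le D^{mS}$, and the sum for $W^2$ is at most $Q$. □

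**Proof of Theorem 1.** We choose $\xi^*$ in hindsight, bound the polynomial on all mistakes, and then show that it is accurate on almost all outliers.

*Step 1: the assignment.* Let $O$ be the set of mistakes with $\alpha_i\le-1/k'$ whose list $A$ meets $C_{k'}$. Since $1/k'>\sqrt\gamma$, (5) gives $|O|\le k\nu$. Let $o(b)$ be the number of mistakes in $O$ with $b\in B$. For $0\le j\le J$, call the pair $(b,j)$ *active* if
$$o(b)\ge\nu D^{-j-1}.$$
Because $\sum_bo(b)\le hk\nu$, at most $hkD^{j+1}$ pairs with second entry $j$ are active.

For each active pair, take the first $a\in C_{k'}$ whose counter $c(a,b)$ reaches $\nu D^{-j-2}$, if there is one, breaking ties arbitrarily. Set $\xi^*_{a,b,j}=1$. All other entries of $\xi^*$ are zero. There are at most $(J+1)hkD^{J+1}\le D^{J+3}$ ones.

In a given mistake, call the pair $(b,j)$ *on* if some live triple $(a,b,j)$ has $\xi^*_{a,b,j}=1$. There is at most one such $a$. If no pair is on, then $W(\xi^*)=1$. At most $hkD^{J+1}$ landmarks occur in active pairs, and each is on at most $k^9\nu$ lists. This proves Part 2.

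*Step 2: a uniform bound.* Fix a mistake and a nonterminal region $R$ in which it lies. Let $G_R$ be the total weight of the pairs that are on and have $j\ge p_R(b)$, so that $0\le G_R\le E_R$. At $\xi=\xi^*$, recursion (7) becomes
$$W_R^{(e+1)}=\frac1{1+E_R}+\frac{E_R-G_R}{1+E_R}W_R^{(e)}-\sum_{\substack{(b,j)\text{ on}\\ j<p_R(b)}}\frac{\varphi_j}{1+E_R}W^{(e)}_{R^{a,b,j}}, \tag{25}$$
where $a$ is the landmark chosen for $(b,j)$ in Step 1. A term with $p_R(b)-j=g$ refers to a region of rank $s(R)-g$. Writing $\varphi_{J+1}=\varphi_J/2$, the coefficients of all such terms sum to at most
$$\frac{2^g\sum_{b\in B}\varphi_{p_R(b)}}{1+E_R}\le2^g\,\frac{E_R+h\varphi_{J+1}}{1+E_R}\le2^g. \tag{26}$$
It follows by induction on $e$ that $|W_R^{(e)}|\le3^e4^{s(R)}$. This is trivial for terminal regions, and for $s=s(R)\ge0$ the inductive step is
$$1+3^e4^s+\sum_{g\ge1}2^g3^e4^{s-g}\le3^{e+1}4^s .$$
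At the root we obtain $|W(\xi^*)|\le3^m4^S\le4^m$. This proves Part 1.

*Step 3: irregular outliers.* Call a region *relevant* if it has length at most $S$ and all its landmarks belong to $C_{k'}$. There are at most $(1+8(k')^2(J+1)^2)^S\le(k')^{3S}$ relevant regions. Call a mistake in $O$ *irregular* if one of the following holds at its trial.

- (a) Some active pair $(b,j)$ with $b\in B$ is not on.
- (b) It lies in a relevant terminal region.
- (c) It lies in a relevant nonterminal region $R$, and some $b\in B$ has $p_R(b)\le J-4$ although $(b,p_R(b)+4)$ is not active.
- (d) Some $b\in B\cap C_k$ is such that $(b,0)$ is not active.

We count each type.

For (a), fix the active pair. At such a mistake, every counter $c(a,b)$ with $a\in C_{k'}$ is below $\nu D^{-j-2}$. The mistake increments one of them, because it belongs to $O$. This happens at most $16(k')^2\nu D^{-j-2}$ times. Summing over the active pairs gives at most $16(J+1)hk(k')^2\nu/D$ mistakes.

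For (b), Lemma 2 gives at most $(k')^{3S}\nu/D$ mistakes.

For (c), fix $R$, which cannot be the root, and the value $j=p_R(b)$. Lemma 2 gives $\sum_bc_R(b)\le h\nu D^{s(R)}$. So at most $hD^{j+4}$ landmarks ever satisfy $c_R(b)\ge\nu D^{s(R)-j-4}$. If $(b,j+4)$ is not active, then $b$ is on the lists of fewer than $\nu D^{-j-5}$ mistakes in $O$. Summing over $R$ and $j$ gives at most $(k')^{3S}(J+1)h\nu/D$ mistakes.

For (d), there are at most $|C_k|\nu/D\le8k^2\nu/D$ mistakes.

Each of the four counts is at most $(k')^{3S+3}\nu/D$. Since $D=(k')^{4S}$, at most $\nu/k'$ mistakes are irregular.

*Step 4: accuracy.* Fix a mistake in $O$ that is not irregular, and let $G$ be the total weight of the pairs that are on. Starting from the root, (25) visits only relevant regions in which the mistake lies. Since (b) fails, none of them is terminal.

Let $R$ be such a region. A landmark $b\in B$ with $p=p_R(b)\le J-4$ contributes at most $2\varphi_p$ to $E_R$. Since (a) and (c) fail, it contributes at least $\varphi_{p+4}=\varphi_p/16$ to $G_R$. The other landmarks together contribute at most $2h\varphi_{J-3}=16$ to $E_R$. Hence $1+E_R\le32(1+G_R)$, that is,
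$$\frac{E_R-G_R}{1+E_R}\le\frac{31}{32}. \tag{27}$$
Equation (25) remains true if every $W$ in it is replaced by the constant $1/(1+G)$. Subtracting this identity and using (26) and (27), induction on $e$ gives
$$\Big|W_R^{(e)}-\frac1{1+G}\Big|\le\Big(\frac{63}{64}\Big)^e256^{s(R)}.$$
The case $e=0$ uses $s(R)\ge0$, and the inductive step uses $31/32+\sum_{g\ge1}(2/256)^g\le63/64$. At the root, with $e=m=512S$,
$$\Big|W(\xi^*)-\frac1{1+G}\Big|\le\big(256\exp(-8)\big)^S\le2^{-S}\le\tau .$$
Thus $\omega_i\le(1+\tau)^2$.

Suppose also that $\alpha_i\le-3\tau/4$ and that $i$ is not exposed at resolution $k$. Lemma 1 provides some $b\in B\cap C_k$. Since (a) and (d) fail, the pair $(b,0)$ is on. Therefore $G\ge\varphi_0=k$, and $\omega_i\le4\tau^2$.

Finally, by Lemma 1, a mistake with $\alpha_i\le-1/k'$ that is not in $O$ is exposed at resolution $k'$. These mistakes and the irregular ones are the exceptions in Part 3. □

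## Appendix C: Proofs of Lemma 3 and Theorem 2

**Proof of Lemma 3.** Landmarks are indexed by $\{1,\dots,n\}$, so there are at most $(n^2(J+1)+1)^{2m}\le n^{6m}$ possible monomials $\beta$. Summing over all of them, define
$$\Psi=|v_0|^2+|v_*|^2+n^{-6m}\sum_\beta(1+\lambda^2)^{-n_\beta}\Phi(v_\beta).$$
Initially $\Psi\le1$.

The Hessian of $\Phi$ is at most $\lambda^2\Phi\,I$. Within distance one of $v$, the value of $\Phi$ is at most $\exp(\lambda)\Phi(v)\le2\Phi(v)$. Taylor's theorem therefore gives
$$\Phi(v+z)\le(1+\lambda^2)\Phi(v)+\nabla\Phi(v)^\top z\qquad\text{for }|z|\le1 .$$
By the choice of $w$, any mistake raises $\Psi$ by at most $1+y_iw^\top x_i\le1$. Hence $\Psi\le N+1$, which proves the first claim.

Each $\beta$ contains some variable $\xi_{a,b,j}$, and $f_\beta\ne0$ requires $b\in B$. Lemma 1 gives $n_\beta\le k^9\nu=\lambda^{-2}$, so $(1+\lambda^2)^{n_\beta}\le3$. Thus $\cosh(\lambda|v_\beta|)\le3(n+1)n^{6m}$, and $\lambda|v_\beta|\le8m\ln n$. □

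We next bound the mistakes of a single epoch. Let $F$ be its number of non-ordinary mistakes, and put
$$\Gamma=F+\frac1\gamma\Big(2X_k+2\cdot16^m\big(X_{k'}+\nu/k'\big)+2\tau\nu\Big).$$
We have $16^m/k'=2^{-m}\le\tau/18$. So Lemma 1 gives, conditionally on the history before the epoch,
$$\mathbb E\Gamma\le(2+16+1+2)\tau n=21\tau n. \tag{28}$$

**Lemma 4.** *Let $L$ be either $\sum_il_i$ or $\sum_i\psi(l_i)$, summed over the $N$ mistakes of an epoch. Then*
$$N\le\frac L\gamma+\frac{\sqrt{N+1}}\gamma+\Gamma .$$

*Proof.* For the first choice of $L$, Lemma 3 gives $\gamma(N-F)-L\le u^\top v_0\le\sqrt{N+1}$, as required.

Now take $L=\sum_i\psi(l_i)$. If $L>\nu$, then $N\le n<L/\gamma$. Otherwise (4) holds, because
$$\sum_i\alpha_i=u^\top(v_0+v_*)\le\sqrt{2(n+1)}\le\nu .$$
Take $\xi^*$ from Theorem 1. At most $(1+D^{J+3})^{2m}\le Q$ monomials equal one at $\xi^*$, and the others vanish. By Lemma 3,
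$$\sum_{i\text{ ordinary}}\omega_i\alpha_i=u^\top v_0+Q\sum_\beta(\xi^*)^\beta\,u^\top v_\beta\le\sqrt{N+1}+8mQ^2\sqrt{k^9\nu}\,\ln n\le\sqrt{N+1}+\tau\nu. \tag{29}$$
The last step uses $8mk^6\le Q$, $Q^3\le\gamma^{-3/10}$, $\ln n\le\gamma^{-1/5}$ and $\nu\ge1/\gamma$.

For a lower bound, we compare $\omega_i\alpha_i$ with $\gamma-\psi(l_i)$ for each ordinary mistake.

Suppose first that $l_i\le\sqrt\gamma$. If $\omega_i=1$, then $\omega_i\alpha_i\ge\gamma-\psi(l_i)$. Otherwise $\omega_i\alpha_i\ge-16^m\sqrt\gamma$, a shortfall of at most $2\cdot16^m\sqrt\gamma$. By Part 2 of Theorem 1, these shortfalls total at most $2\cdot16^m\sqrt\gamma\,D^{J+2}\nu\le\tau\nu$.

Suppose next that $l_i>\sqrt\gamma$, so that $\gamma-\psi(l_i)=\gamma-\tau\le-7\tau/8$. If $\alpha_i>-1/k'$, then $\omega_i\alpha_i\ge-2^{-m}$ and there is no shortfall. If $\alpha_i\le-1/k'$, we use Part 3 of Theorem 1.

- Each exception has shortfall at most $2\cdot16^m$.
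- Any other mistake that is exposed at resolution $k$ has $\omega_i\alpha_i\ge-(1+\tau)^2$, a shortfall of at most $2$.
- The remaining mistakes have $\omega_i|\alpha_i|\le\max\{\tfrac34\tau(1+\tau)^2,\,4\tau^2\}\le7\tau/8$, and no shortfall.

Adding up,
$$\sum_{i\text{ ordinary}}\omega_i\alpha_i\ge\gamma(N-F)-L-\tau\nu-2X_k-2\cdot16^m\big(X_{k'}+\nu/k'\big).$$
Together with (29), this proves the lemma. □

**Proof of Theorem 2.** Fix one of the two losses. In a completed epoch, $N=n$ and $\sqrt{n+1}/\gamma\le n/3$. Lemma 4 then gives
$$n\le2L/\gamma+2\Gamma-n/3 .$$
In the last epoch, which is incomplete and possibly empty, we use $\sqrt{N+1}/\gamma\le(N+1)/2+1/(2\gamma^2)$ to obtain
$$N\le2L/\gamma+2\Gamma+1/\gamma^2+1 .$$
Let $H$ be the number of completed epochs. Whether an epoch starts is determined by the earlier history, so (28) gives $\mathbb E\sum\Gamma\le21\tau n(\mathbb EH+1)$. Summing over the epochs,
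$$\mathbb EM\le\frac2\gamma\,\mathbb E\sum L+\frac1{\gamma^2}+1+42\tau n+\Big(42\tau-\frac13\Big)n\,\mathbb EH .$$
The last term is nonpositive, and $1+42\tau n\le720\tau/\gamma^2$. Since losses are nonnegative, $\sum L$ is at most the loss over all trials. This proves (9).

For the running time, the matrix operations take $O(d^2)$ steps, and comparing $r$ with at most $2n$ landmarks takes $O(dn)$. Store the counters and vectors in balanced search trees. By Lemma 2, listing the regions, expanding (7), squaring the result and updating the counters take $O(Q^4\log n)=O(n)$ steps. Evaluating (8) and updating the vectors take $O(dQ)$ more. The total is $O(d^2+d/\gamma^2)$. □
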